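# An infeasible-start algorithm for linear programming whose complexity is bounded, for every tolerance, in terms of a two-sided distance to an optimal solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a solvable linear program with $n$ nonnegative variables, and a positive, centered, possibly infeasible starting point. Freund bounded the number of Newton steps needed to reduce the residuals and the gap by a factor $\Gamma$ in terms of a one-sided distance $\delta_2$ to the optimal set. His bound, like the sharper bound $O(\sqrt n\ln(4n\delta_2\Gamma))$ of the self-dual method, is linear in $\ln\Gamma$. We obtain
$$O\Big(\min\Big\{n\ell,\ \sqrt{n\ell(\ell+\ln\Gamma)}\Big\}\Big)$$
steps. Here $\ell=\ln(4n\delta_3)$, and $\delta_3$ is a two-sided distance that compares the starting point with the nonzero components of an optimal pair, which need not be strictly complementary. The quantity $\ell$ is at most $\ln(4n\delta_2\Gamma)$, and it stays bounded as $\Gamma\to\infty$. If only a primal solution is wanted, without a certificate of optimality, then $\ell$ may be measured in the primal alone. An exact optimum is then reached in $O(n\ell)$ steps and $O(n^3\ell\ln^2(n\ell))$ operations of exact real arithmetic.

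**Keywords:** Linear program, interior-point, infeasible start, variable elimination, finite termination.

## 1. Introduction

We study the dual pair of linear programs
$$\text{P:}\quad \min\{c^Tx : Ax=b,\ x\ge0\},\qquad\qquad \text{D:}\quad \max\{b^Ty : A^Ty+s=c,\ s\ge0\},$$
where $A$ is $m\times n$. The input includes a positive, centered starting point $(\hat x,\hat y,\hat s)$, which need not satisfy the equations.

Freund [9, theorems 5.1–5.3] showed that the two residuals and the gap $\hat x^T\hat s$ can be reduced by a factor $\Gamma$ in
$$O\big((\sqrt n+n\delta_1)\ln(2\delta_2\Gamma)\big)\tag{1.1}$$
Newton steps. Here $\delta_1$ measures the infeasibility of the starting point, and $\delta_2$ is the factor by which that point must be inflated to dominate an optimal pair. The homogeneous self-dual method of Ye et al. [21], started at the same point, removes $\delta_1$ (see also [10]) and gives
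$$O\big(\sqrt n\,\ln(4n\delta_2\Gamma)\big).\tag{1.2}$$
Both bounds charge at least $\sqrt n$ steps for each further digit of accuracy, however good the starting point is.

This paper improves the dependence on $\Gamma$. We use a measure $\delta_3(\Gamma)\le\delta_2\Gamma$ that also records how far the *nonzero* components of an optimal pair lie below the starting point. With $\ell=\ln(4n\delta_3(\Gamma))$, our algorithm needs $O(T(\ell,\Gamma))$ steps on any solvable program, where
$$T(\ell,\Gamma)=\min\Big\{n\ell,\ \sqrt{n\ell(\ell+\ln\Gamma)}\Big\}.\tag{1.3}$$
This never exceeds a constant multiple of (1.2). For fixed $\ell$ it grows like $\sqrt{\ln\Gamma}$, and it is finite at $\Gamma=\infty$. The algorithm is not told $\ell$. When an uncertified primal solution suffices, small dual slacks do not enter the bound, and an exact optimum is reached in a number of steps that depends only on $n$ and the primal distance.

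The algorithm takes a variable out of the barrier once that variable is too small to belong to the support of the nearby optimal solution. Setting it to zero would force a recentering. Instead, we shrink it from then on at the same rate as the residual. Removal then costs nothing, and one potential function controls the whole run.

Variable elimination within interior-point methods goes back at least to Ye [18]. The closest earlier results are due to Ye and to Chubanov. For Markov decision problems, Ye [20] eliminates a variable in each phase of $O(\sqrt n\,\ell)$ steps, which gives $O(n^{3/2}\ell)$ steps. Chubanov [4, 5] solves systems that have a 0–1 solution in strongly polynomial time, of order $n^4$ in [5], and treats optimization under related hypotheses in [6]. Thus the existence of *some* bound polynomial in $n$ and $\ell$ is not new. To our knowledge, the rate (1.3), the $O(n\ell)$ step count and the nearly cubic operation count are new. By comparison, $n$ elimination phases with a solver that runs in matrix multiplication time [11] have exponent $\omega+1$. This is $3.25$ with the announced bound $\omega\le9/4$ [16].

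Other tolerance-free bounds rest on other quantities. Ye's termination rule [19] needs only $O(\sqrt n\,\ell)$ steps, but $\ell$ must then refer to a *strictly complementary* primal–dual pair. Layered least-squares methods [17, 7] need $O(n^{2.5}\ln n\,\ln(\bar\chi^*_A+n))$ steps, where $\bar\chi^*_A$ is a condition number of $A$. The method of [2] depends on the shape of the central path. The recent strongly polynomial algorithms have exponent 50 in the number of inequalities; see [15]. For positive tolerances and $m\ll n$, Lee and Sidford [13] replace $\sqrt n$ by $\sqrt m$ up to logarithmic factors, while remaining linear in $\ln\Gamma$.

We borrow three further ideas. Dvurechensky and Nesterov [8] showed that a bounded potential makes a path-following parameter decay like $\exp(-k^2/\text{const})$. Partial updating of the scaling is due to Karmarkar [12]. Counting the updates over dyadic intervals follows the treatment of robust interior-point methods in [14].

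Section 2 defines the measures of closeness. Section 3 analyzes one Newton step, and section 4 presents the algorithm. Section 5 contains the complexity theorems, and sections 6 and 7 prove the properties of the algorithm on which they rest. Section 8 compares the results with central-path methods and states their limitations.

**Notation.** The vector of ones is $e$, and $\|\cdot\|$ is the Euclidean norm. The diagonal matrix of a vector is written with the corresponding capital letter. A subscript $J$ selects components or columns. We put $1/\infty=0$, and all constants in $O(\cdot)$ are absolute. Computation is in exact real arithmetic with extraction of roots.

## 2. The infeasible-start problem and a two-sided measure of closeness

### 2.1. THE INITIAL POINT

As in [9], $A$ has rank $m$ and
$$\hat x>0,\qquad \hat s>0,\qquad \hat X\hat s=\hat\theta e .$$
Let $\mathcal X$ and $\mathcal X^*$ be the feasible and optimal sets of P. Let $\mathcal S$ and $\mathcal S^*$ be the sets of feasible and optimal slacks of D, and let $z^*$ be the optimal value. Freund's measures are
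$$\rho_2=\inf_{x\in\mathcal X^*}\|\hat X^{-1}x\|_\infty,\qquad \sigma_2=\inf_{s\in\mathcal S^*}\|\hat S^{-1}s\|_\infty,\qquad \delta_2=\max\{1,\rho_2,\sigma_2\}.$$

### 2.2. THE TWO-SIDED MEASURE

For $x\ge0$ and $1\le\Gamma\le\infty$, define
$$\operatorname{dist}_\Gamma(\hat x,x)=\max\Big\{1,\ \max_j\frac{x_j}{\hat x_j},\ \min\Big\{\Gamma,\ \max_{j:\,x_j>0}\frac{\hat x_j}{x_j}\Big\}\Big\},\tag{2.1}$$
where an empty maximum is zero. Thus $\operatorname{dist}_\infty(\hat x,x)\le R$ says that every $x_j$ is either zero or within a factor $R$ of $\hat x_j$. The starting point need not indicate which components are zero. For example, every 0–1 vector is at distance 1 from $e$.

For a nonempty closed set $\mathcal Y\subseteq\mathbb R^n_+$, let $\operatorname{dist}_\Gamma(\hat x,\mathcal Y)$ be the minimum of (2.1) over $\mathcal Y$. It is attained, because (2.1) is lower semicontinuous and has bounded level sets. When P is solvable, put
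$$\rho_3(\Gamma)=\operatorname{dist}_\Gamma(\hat x,\mathcal X^*),\qquad \sigma_3(\Gamma)=\operatorname{dist}_\Gamma(\hat s,\mathcal S^*),\qquad \delta_3(\Gamma)=\max\{\rho_3(\Gamma),\sigma_3(\Gamma)\}.$$
Directly from the definition,
$$\delta_2=\delta_3(1)\le\delta_3(\Gamma)\le\min\{\delta_2\Gamma,\ \delta_3(\infty)\},\qquad \delta_3(\infty)<\infty.\tag{2.2}$$

A random perturbation of $b$ alone keeps $\rho_3(\infty)$ under control, whatever $A$ and $c$ are. The proof is an isolation argument of the kind used in [3].

**PROPOSITION 2.1**

*Let $b=b^0+A\hat X\xi$, where the $\xi_j$ are independent and have densities at most $\kappa$. Let $0<\eta<1$. With probability at least $1-\eta$, either P does not have a unique optimal solution or $\rho_3(\infty)\le\max\{1,\rho_2,n\kappa/\eta\}$.*

*Proof*

Fix $j$ and all $\xi_i$ with $i\ne j$, and substitute $x_j=x_j'+\xi_j\hat x_j$. Up to a constant in the objective, $\xi_j$ now appears only in the constraint $x_j'\ge-\xi_j\hat x_j$. Suppose P has a unique optimum $x^*$ with $x^*_j>0$. By convexity, its translate is the unique optimum of the program without that constraint, and this program does not involve $\xi_j$. Hence $x_j^*/\hat x_j=a+\xi_j$, with $a$ independent of $\xi_j$. The event that there is a unique optimum with $0<x_j^*/\hat x_j<\eta/(n\kappa)$ therefore has probability at most $\eta/n$. Sum over $j$. □

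### 2.3. THE DUAL IN STANDARD FORM

Let the rows of $B$ be a basis of $\ker A$, and let $Ax^\circ=b$. Then D is equivalent to
$$\text{D}':\quad\min\{(x^\circ)^Ts : Bs=Bc,\ s\ge0\}.$$
The optimal set of D′ is $\mathcal S^*$, and its optimal dual slacks form $\mathcal X^*$. If $Bs=Bc+\varepsilon(B\hat s-Bc)$, there is a unique $y$ with
$$A^Ty+s=c+\varepsilon(A^T\hat y+\hat s-c).\tag{2.3}$$
It therefore suffices to describe an algorithm for P.

## 3. The restricted barrier problem

We apply the barrier only to a working set $J\subseteq\{1,\dots,n\}$. A *state* is a triple $(x,w,J)$ with $x\ge0$ and $w>0$ in $\mathbb R^n$. The vector $w_J$ plays the part of the dual slack divided by the barrier parameter. Put
$$v=X_Jw_J-e,$$
and call the state *centered* if $\|v\|\le0.005$. For $0\le\alpha\le1$ and $\nu\ge0$, consider
$$\text{BP}(\alpha,\nu):\quad \min\Big\{(w_J+\nu c_J)^T\xi-\sum_{j\in J}\ln\xi_j\ :\ A_J\xi=b+(1-\alpha)(A_Jx_J-b),\ \xi>0\Big\}.$$
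If $v=0$, then $x_J$ solves BP$(0,0)$. Raising $\alpha$ reduces the infeasibility, and raising $\nu$ adds weight to the objective.

We take one Newton step for BP$(\alpha,\nu)$, using an approximate scaling $\bar W=\operatorname{diag}(\bar w_j:j\in J)$ with
$$1/1.01\le\bar w_j/w_j\le1.01\qquad(j\in J).\tag{3.1}$$
Suppose $b\in\operatorname{range}A_J$. Let $\Pi$ be the orthogonal projection onto the row space of $A_J\bar W^{-1}$, and let $g$ be the least-norm solution of $A_J\bar W^{-1}g=A_Jx_J-b$. Set
$$h=(I-\Pi)\bar W^{-1}c_J,\qquad u=\alpha g+\nu h,\qquad p=-u-(I-\Pi)v,\qquad d=u-\Pi v.\tag{3.2}$$
The new point is $x^+=x+\Delta x$, $w^+=w+\Delta w$, where
$$\Delta x_J=\bar W^{-1}p,\qquad \Delta w_J=\bar Wd,\qquad\text{and}\qquad \Delta x_j=-\alpha x_j,\quad \Delta w_j=0\quad(j\notin J).\tag{3.3}$$
Throughout the paper, $\gamma=0.05$.

**PROPOSITION 3.1**

*Suppose the state is centered, (3.1) holds, and $\|u\|\le\gamma$. Then:*

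(i) *$A\Delta x=-\alpha(Ax-b)$. Also $\Delta w^Tz=\nu c^Tz$ for every $z\in\ker A$ that vanishes outside $J$.*

(ii) *For $j\in J$, $|\Delta x_j|\le0.056x_j$ and $|\Delta w_j|\le0.056w_j$. The triple $(x^+,w^+,J)$ is a centered state.*

(iii) *$\sum_{j=1}^n\ln(w_j^+/w_j)\ge\Delta w^Tx-0.002$.*

(iv) *If $\|u\|=\gamma$, then $-\Delta w^T\Delta x\ge0.00225$.*

*Proof*

(i) The vectors $h$ and $(I-\Pi)v$ lie in $\ker(A_J\bar W^{-1})$, so $A_J\Delta x_J=-\alpha(A_Jx_J-b)$. Adding the columns outside $J$ gives the first claim. The vector $d-\nu\bar W^{-1}c_J$ lies in the range of $\Pi$. Hence $\Delta w_J-\nu c_J\in\operatorname{range}A_J^T$, which gives the second claim.

(ii) We have $\|p\|,\|d\|\le0.055$, $|w_j/\bar w_j-1|\le0.01$ and $|x_j\bar w_j-1|\le0.016$. These give the componentwise bounds, and so $x^+\ge0$ and $w^+>0$. Since $p+d=-v$,
$$x_j^+w_j^+-1=(w_j/\bar w_j-1)p_j+(x_j\bar w_j-1)d_j+p_jd_j\qquad(j\in J).$$
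The norm of this vector is at most $0.026\cdot0.055+0.055^2<0.005$.

(iii) Put $t=W_J^{-1}\Delta w_J$, so that $\|t\|\le0.056$. Then
$$\sum_{j\in J}\ln(1+t_j)\ge e^Tt-\frac{\|t\|^2}{2(1-\|t\|)}\ge e^Tt-0.0017,$$
while $\Delta w^Tx=t^T(e+v)\le e^Tt+0.0003$.

(iv) The matrix $I-2\Pi$ is orthogonal. Therefore
$$-\Delta w^T\Delta x=-d^Tp=\|u\|^2+u^T(I-2\Pi)v\ge\gamma^2-0.005\gamma=0.00225.\qquad\square$$

## 4. The path-following algorithm with a shrinking working set

The algorithm has two parameters. The first, $R\ge n+3$, is an estimate of the distance to the optimal set. The second, $\lambda_0\ge0$, is the initial weight of the objective.

**ALGORITHM** $(A,b,c,\hat x,R,\lambda_0)$

**Step 0.** *(Initialize)* Set $x=x^0=R\hat x$, $w=\bar w=w^0=(X^0)^{-1}e$, $J=\{1,\dots,n\}$, $\tau=1$ and $\lambda=\lambda_0$.

**Step 1.** *(Project)* If $b\notin\operatorname{range}A_J$, stop with failure. Otherwise compute $g$, $h$ and $\Pi v$.

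**Step 2.** *(Choose the step)* If $h=0$ and $\|g\|\le\gamma$, set $\alpha=1$ and $\nu=0$, and call the iteration *terminal*. Otherwise choose $\alpha\in(0,1]$ and $\nu\ge0$ with
$$(1-\alpha)\nu=\alpha\lambda,\qquad\|\alpha g+\nu h\|=\gamma.\tag{4.1}$$

**Step 3.** *(Move)* Update $x$ and $w$ by (3.3), and replace $\tau$ by $(1-\alpha)\tau$. If $\lambda>0$, replace $\lambda$ by $\lambda+\nu$. If the iteration is terminal, stop.

**Step 4.** *(Remove and rescale)* Remove from $J$ every $j$ with $w_j>R^5w_j^0$. For each remaining $j$ that violates (3.1), reset $\bar w_j=w_j$. Go to step 1.

The system (4.1) is solvable, since $g\perp h$. If $\lambda>0$, put $\nu=\alpha\lambda/(1-\alpha)$. As $\alpha$ runs through $(0,1)$, the norm in (4.1) increases continuously from zero to a limit exceeding $\gamma$, and the required $\alpha$ is a root of a quartic. If $\lambda=0$, take $(\alpha,\nu)=(\gamma/\|g\|,0)$ when $\|g\|\ge\gamma$. Otherwise take $\alpha=1$ and $\nu=(\gamma^2-\|g\|^2)^{1/2}/\|h\|$.

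Iteration $k$ uses $J^k,\alpha_k,\nu_k$ to pass from $(x^k,w^k,\tau_k,\lambda_k)$ to the next iterate. Removing indices cannot increase $\|v\|$, so by proposition 3.1 every state is centered. After $j$ is removed, $w_j$ is constant and $x_j$ does not increase. Hence, for all $k$ and $j$,
$$Ax^k-b=\tau_k(Ax^0-b),\qquad x_j^kw_j^k\le1.005,\qquad w_j^k\le1.056R^5w_j^0.\tag{4.2}$$
By (4.1), we also have $\lambda_k\tau_k=\lambda_0$ as long as no iteration has been terminal.

We analyze the algorithm relative to a pair $x^*\in\mathcal X^*$, $s^*\in\mathcal S^*$ satisfying
$$x^*\le R\hat x,\qquad \lambda_0R\,\hat x^Ts^*\le n.\tag{H}$$
The second condition is vacuous when $\lambda_0=0$. Call iteration $k$ *sound* if $J^k$ contains the support of $x^*$. Put
$$V=7n\ln R,\qquad M=4000V.$$

**THEOREM 4.1**

*Assume (H).*

(i) *A sound iteration does not fail. If it is terminal, it produces an optimal solution of P.*

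(ii) *If iterations $0,\dots,k-1$ are sound and not terminal, then*
$$k\le M,\qquad \tau_k\le\exp(-k^2/M),\qquad \lambda_k(s^*)^Tx^k\le V.$$

(iii) *If $\operatorname{dist}_\infty(\hat x,x^*)\le R$, every iteration is sound. In any case, iteration $k$ is sound if $\tau_k\ge4R^{-4}$.*

**THEOREM 4.2**

*Assume (H).*

(i) *If iterations $0,\dots,k-1$ are sound, then $(w^0)^Tx^k\le3V$.*

(ii) *If $\lambda_0=0$ and $\operatorname{dist}_\infty(\hat x,x^*)\le R$, the entire run can be carried out in $O(mnV+m^2V\ln^2V)$ operations.*

These two theorems are proved in sections 6 and 7, respectively.

## 5. Complexity analysis of the algorithm

Since the distance is unknown, we try $R=(n+3)^{2^i}$ for $i=0,1,2,\dots$, and count the iterations of all runs together. Fix a reduction factor $1\le\Gamma\le\infty$, and recall $T(\ell,\Gamma)$ from (1.3).

**THEOREM 5.1** (Primal feasibility)

*Suppose P is feasible, and let $\ell=\ln(4n\operatorname{dist}_\Gamma(\hat x,\mathcal X))$. In $O(T(\ell,\Gamma))$ iterations one finds $x\ge0$ with*
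$$\|b-Ax\|\le\|b-A\hat x\|/\Gamma.\tag{5.1}$$

**THEOREM 5.2** (Dual feasibility)

*Suppose D is feasible, and let $\ell=\ln(4n\operatorname{dist}_\Gamma(\hat s,\mathcal S))$. In $O(T(\ell,\Gamma))$ iterations one finds $y$ and $s\ge0$ with*
$$\|c-A^Ty-s\|\le\|c-A^T\hat y-\hat s\|/\Gamma.\tag{5.2}$$

**THEOREM 5.3** (Optimality)

*Suppose P is solvable, and let $\ell=\ln(4n\delta_3(\Gamma))$. In $O(T(\ell,\Gamma))$ iterations one finds $x\ge0$, $y$ and $s\ge0$ satisfying (5.1), (5.2) and $x^Ts\le\hat x^T\hat s/\Gamma$.*

These statements correspond to theorems 5.1–5.3 of [9], with $\Gamma$ the ratio of the initial residual or gap to its tolerance. By (2.2), each bound is at most of order (1.2). For $\Gamma=\infty$, each gives an exact solution in $O(n\ell)$ iterations. The first two depend on only one feasible set, so they remain finite when the other program is infeasible.

The next two theorems concern primal solutions alone. The method keeps the best point found so far, called the *incumbent*. As in [9], the bound gives the time from which the output has the stated quality. If an upper bound on $\ell$ is known, one run with a corresponding $R$ suffices. Otherwise the method does not recognize that this time has come.

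**THEOREM 5.4** (Approximate primal optimality)

*Suppose P is solvable, and let $\ell=\ln(4n\max\{\rho_3(\Gamma),\sigma_2\})$. After $O(T(\ell,\Gamma))$ iterations, the incumbent $x\ge0$ satisfies (5.1) and*
$$c^Tx-z^*\le(\hat x^T\hat s+\|\hat Xc\|_1)/\Gamma.$$

**THEOREM 5.5** (Exact primal optimality)

*Suppose P is solvable, and let $\ell=\ln(4n\rho_3(\infty))$. No dual starting point is needed. After $O(n\ell)$ iterations and*
$$O\big(mn^2\ell+m^2n\ell\ln^2(n\ell)\big)$$
*operations, the incumbent is an optimal solution of P.*

Proposition 2.1 gives one situation in which these values of $\ell$ are small. Here is another, which needs no warm start.

**COROLLARY 5.6**

*Suppose P is solvable, $A$ and $b$ are integral, and $c\neq0$ is an arbitrary real vector. Let $\Delta$ be the largest absolute subdeterminant of $[A,b]$. From $\hat x=e$, $\hat y=0$, $\hat s=\|c\|_1e$, theorems 5.4 and 5.5 hold with $\ell\le\ln(4n\Delta)$. In particular, an optimum is reached in $O(n\ln(4n\Delta))$ iterations, whatever $c$ is.*

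We turn to the proofs. A *trial* is a run of the algorithm that is stopped as soon as
$$\tau_k\le\tau^*:=1/(20R^3\Gamma).$$
It is abandoned if it fails, or if it has not stopped after $1+\big\lceil\min\{M,\sqrt{M\ln(1/\tau^*)}\}\big\rceil$ iterations. A completed trial returns $x=x^k/(1-\tau_k+R\tau_k)$. By (4.2), for every value of $R$,
$$0\le x\le x^k,\qquad Ax=b+\varepsilon(A\hat x-b),\qquad \varepsilon=\frac{R\tau_k}{1-\tau_k+R\tau_k}\le R\tau^*\le\frac1\Gamma.\tag{5.3}$$

A trial takes $O(T(\ln R,\Gamma))$ iterations, and squaring $R$ multiplies $T(\ln R,\Gamma)$ by a factor between $\sqrt2$ and 2. So, for any $\delta\ge1$, the trials up to the first one with $R\ge80\delta$ take a total of
$$O\big(T(\ln(4n\delta),\Gamma)\big)\tag{5.4}$$
iterations.

**LEMMA 5.7**

*Assume (H) and $R\ge80\operatorname{dist}_\Gamma(\hat x,x^*)$. Then the trial is completed. If $\lambda_0=1/(R^2\hat\theta)$, its output satisfies*
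$$(s^*)^Tx\le\tau^*R^2V\hat\theta,\qquad \hat s^Tx\le3RV\hat\theta.\tag{5.5}$$

*Proof*

By (2.1), either $\operatorname{dist}_\infty(\hat x,x^*)\le R$ or $R\ge80\Gamma$. In the second case, every iteration of the trial starts with $\tau_k>\tau^*\ge4R^{-4}$. In both cases theorem 4.1(iii) shows that all iterations are sound. A terminal iteration gives $\tau=0$, so parts (i) and (ii) of that theorem show that the trial is completed.

If the last iteration is terminal, then $x$ is optimal and $(s^*)^Tx=0$. Otherwise $(s^*)^Tx\le V/\lambda_k=V\tau_k/\lambda_0$. This proves the first inequality. The second follows from theorem 4.2(i), because $\hat s=R\hat\theta w^0$. □

*Proof of theorems 5.1 and 5.2*

Run trials with $c=0$ and $\lambda_0=0$ until one is completed. Every feasible point is now optimal, and we may take $s^*=0$. Choose $x^*$ attaining $\operatorname{dist}_\Gamma(\hat x,\mathcal X)$. Then lemma 5.7, (5.3) and (5.4) prove theorem 5.1. For theorem 5.2, do the same for D′ and use (2.3). □

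*Proof of theorem 5.3*

For each $R$, run one trial on P from $\hat x$ and one on D′ from $\hat s$, both with $\lambda_0=1/(R^2\hat\theta)$. Stop when both are completed and their outputs satisfy $x^Ts\le\hat x^T\hat s/\Gamma$. The residual conditions follow from (5.3) and (2.3).

Let $x^*$ and $s^*$ attain $\rho_3(\Gamma)$ and $\sigma_3(\Gamma)$, and suppose $R\ge80\delta_3(\Gamma)$. Then $x^*\le R\hat x$ and $s^*\le R\hat s$. Thus (H) holds for both trials, and lemma 5.7 applies to each.

Let $\varepsilon$ and $\varepsilon'$ be their parameters in (5.3). Put $\bar x=\varepsilon\hat x+(1-\varepsilon)x^*$ and $\bar s=\varepsilon'\hat s+(1-\varepsilon')s^*$. As in [9, proposition 7.1], $x-\bar x\in\ker A$ is orthogonal to $s-\bar s\in\operatorname{range}A^T$. Therefore
$$
\begin{aligned}
x^Ts&=\bar s^Tx+\bar x^Ts-\bar x^T\bar s\\
&\le(s^*)^Tx+(x^*)^Ts+\varepsilon'\hat s^Tx+\varepsilon\hat x^Ts\\
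&\le8\tau^*R^2V\hat\theta=\frac{56\ln R}{20R}\cdot\frac{\hat x^T\hat s}{\Gamma}\le\frac{\hat x^T\hat s}{\Gamma},
\end{aligned}
$$
since $R\ge4$. The stopping test is met, and (5.4) gives the count. □

*Proof of theorem 5.4*

Run trials on P with $\lambda_0=1/(R^2\hat\theta)$, and keep the output of least objective value. Every output satisfies (5.1).

Let $x^*$ attain $\rho_3(\Gamma)$, let $s^*$ attain $\sigma_2$, and suppose $R\ge80\max\{\rho_3(\Gamma),\sigma_2\}$. Then lemma 5.7 applies. With $\bar x$ as above, $c^T(x-\bar x)=(s^*)^T(x-\bar x)\le(s^*)^Tx$. Also $|\hat x_j-x_j^*|\le R\hat x_j$. Hence
$$c^Tx-z^*\le(s^*)^Tx+\varepsilon c^T(\hat x-x^*)\le\tau^*R^2\big(7\ln R\cdot\hat x^T\hat s+\|\hat Xc\|_1\big).$$
This is at most the stated bound, and (5.4) gives the count. □

*Proof of theorem 5.5*

For each $R$, run the algorithm with $\lambda_0=0$ until it stops by itself. Abandon the run if it exceeds $M+1$ iterations or the operation bound of theorem 4.2(ii). Every terminal iteration has $\alpha=1$ and so produces a feasible point. Keep the best of these points.

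Once $R\ge\rho_3(\infty)$, theorems 4.1 and 4.2 show that the run is not abandoned and ends at an optimal solution. The limits grow geometrically from run to run, and the first such $R$ has $V=O(n\ell)$. □

*Proof of corollary 5.6*

Take an optimal basis. By Cramer's rule, the nonzero components of its primal solution lie in $[1/\Delta,\Delta]$, and its reduced costs are at most $\Delta\|c\|_1$. Thus $\rho_3(\infty)\le\Delta$ and $\sigma_2\le\Delta$. □

## 6. Proof of theorem 4.1

Define
$$q_k=\lambda_k(s^*)^Tx^k\ge0,\qquad \Psi_k=\sum_{j=1}^n\ln\frac{w_j^k}{w_j^0}-(w^k)^Tx^*-q_k.$$
The sum includes the removed indices, so step 4 does not change $\Psi_k$. The next lemma says that an iteration that makes little progress on the residual makes much progress on $\Psi$.

**LEMMA 6.1**

*If iteration $k$ is sound and not terminal, then*
$$(w^{k+1}-w^k)^T(x^k-x^*)\ge q_{k+1}-q_k+\frac{0.00225}{\alpha_k},\tag{6.1}$$
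$$\Psi_{k+1}-\Psi_k\ge\frac1{4000\,\alpha_k}.\tag{6.2}$$

*Proof*

Drop the index $k$, and put
$$z=\Delta x+\alpha(x-x^*)=x^+-(1-\alpha)x-\alpha x^*.$$
By proposition 3.1(i), $Az=0$. For $j\notin J$ we have $x_j^+=(1-\alpha)x_j$ and $x_j^*=0$, so $z_j=0$. Since $c-s^*\in\operatorname{range}A^T$ and $(s^*)^Tx^*=0$, proposition 3.1(i) gives
$$\Delta w^Tz=\nu(s^*)^Tz=\nu(s^*)^Tx^+-\nu(1-\alpha)(s^*)^Tx.$$
By (4.1), $\nu(1-\alpha)=\alpha\lambda$ and $\nu=\alpha(\lambda+\nu)\ge\alpha\lambda^+$. Thus $\Delta w^Tz\ge\alpha(q^+-q)$. Dividing by $\alpha$ and using proposition 3.1(iv) yields (6.1).

Proposition 3.1(iii) then gives
$$\Psi^+-\Psi\ge\Delta w^T(x-x^*)-(q^+-q)-0.002\ge\frac{0.00225}{\alpha}-0.002\ge\frac{0.00025}{\alpha}.\qquad\square$$

*Proof of theorem 4.1*

(i) Soundness gives $b=A_Jx_J^*$, so step 1 does not fail. A terminal iteration produces a feasible $x^+$ supported in $J$. Because $h=0$, we have $c_J\in\operatorname{range}A_J^T$, and so $c^Tx^+=c^Tx^*$.

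(ii) By (H), $\Psi_0\ge-2n$. Summing (6.2), and using (4.2) and $R\ge4$, we obtain
$$\frac1{4000}\sum_{i<k}\frac1{\alpha_i}+(w^k)^Tx^*+q_k\le n\ln(1.056R^5)+2n\le V.\tag{6.3}$$
All three terms on the left are nonnegative. So $q_k\le V$ and $k\le\sum_{i<k}1/\alpha_i\le M$. By the Cauchy–Schwarz inequality, $\sum_{i<k}\alpha_i\ge k^2/M$. Hence $\tau_k=\prod_{i<k}(1-\alpha_i)\le\exp(-k^2/M)$.

(iii) Suppose $\operatorname{dist}_\infty(\hat x,x^*)\le R$ and that the iterations before $k$ are sound. We have $V\le R^3$, since $n\le R$ and $7\ln R\le R^2$. If $x_j^*>0$, then (6.3) gives
$$w_j^k\le V/x_j^*\le R^4/\hat x_j=R^5w_j^0.$$
So $j$ is not removed, and iteration $k$ is sound. The first claim follows by induction.

For the second claim, we show by induction that nothing is removed while $\tau_k\ge4R^{-4}$. Suppose $J^0,\dots,J^{k-1}$ contain every index. Since $\tau_k>0$, all earlier $\alpha_i$ are less than one. Hence $\nu_i=\lambda_{i+1}-\lambda_i$, including in the case $\lambda_0=0$.

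Let $\bar x=\tau_kx^0+(1-\tau_k)x^*$. Then $\tau_kx^0\le\bar x\le x^0$ and $A(\bar x-x^k)=0$. Summing proposition 3.1(i) over the iterations gives
$$(w^k-w^0)^T(\bar x-x^k)=(\lambda_k-\lambda_0)(s^*)^T(\bar x-x^k)\le\lambda_k\tau_k(s^*)^Tx^0\le n.$$
Consequently $(w^k)^T\bar x\le(w^k)^Tx^k+(w^0)^T\bar x+n\le4n$. Thus $w_j^k\le4nw_j^0/\tau_k\le R^5w_j^0$ for every $j$, and nothing is removed. □

## 7. Proof of theorem 4.2

The orthogonality behind lemma 6.1 also relates each step to all later iterates.

**LEMMA 7.1**

*Suppose iterations $0,\dots,k-1$ are sound and not terminal.*

(i) *If $\lambda_0=0$, then $(w^k-w^i)^T(x^k-x^*)\ge0$ for all $i\le k$.*

(ii) *For any $\lambda_0\ge0$, $(w^k-w^0)^T(x^k-x^*)\ge-2V$.*

*Proof*

For $l<k$, put $\pi=\prod_{r=l}^{k-1}(1-\alpha_r)$. The vector $x^k-x^*-\pi(x^l-x^*)$ lies in $\ker A$ and vanishes outside $J^l$. Proposition 3.1(i) and (6.1) give
$$
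\begin{aligned}
(w^{l+1}-w^l)^T(x^k-x^*)&=\pi(w^{l+1}-w^l)^T(x^l-x^*)+\nu_l(s^*)^T(x^k-\pi x^l)\\
&\ge\pi(q_{l+1}-q_l)-\nu_l\pi(s^*)^Tx^l.
\end{aligned}\tag{7.1}
$$

If $\lambda_0=0$, then every $q_l$ is zero, and $\nu_l\pi=0$ by (4.1). Summing over $i\le l<k$ proves (i), and also (ii) in this case.

If $\lambda_0>0$, then $\pi=\lambda_l/\lambda_k$, and the right side of (7.1) equals
$$\big[\lambda_{l+1}q_{l+1}-\lambda_lq_l-\nu_l(q_l+q_{l+1})\big]/\lambda_k.$$
Since $0\le q_l\le V$ for $l\le k$, the sum over $l<k$ is at least $[-\lambda_0V-2V(\lambda_k-\lambda_0)]/\lambda_k\ge-2V$. □

**LEMMA 7.2**

*Under the hypotheses of theorem 4.2(ii), step 4 makes $O(V\ln^2V)$ resets in total.*

*Proof*

Let $N\le M$ be the number of nonterminal iterations. We may assume $N\ge1$. Fix $0\le i<k\le N$, and put $t_j=w_j^i/w_j^k$ and $\phi(t)=t-1-\ln t$. By lemma 7.1(i),
$$\Psi_k-\Psi_i\ge\sum_{j=1}^n\big[-\ln t_j+(t_j-1)x_j^kw_j^k\big].$$
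There are three kinds of terms.

- If $j\notin J^i$, then $t_j=1$ and the term is zero.
- If $j\in J^i\setminus J^k$, then $t_j<1$ by the removal rule. By (4.2) the term is at least $-0.005$.
- If $j\in J^k$, the term is $\phi(t_j)+v_j(t_j-1)$, where $v_j=x_j^kw_j^k-1$. The minimum of $\phi(t)+2v_j(t-1)$ over $t>0$ is $\ln(1+2v_j)-2v_j\ge-4v_j^2$. So the term is at least $\frac12\phi(t_j)-2v_j^2$.

It follows that
$$\sum_{j\in J^k}\phi(w_j^i/w_j^k)\le2(\Psi_k-\Psi_i)+|J^i\setminus J^k|+1.\tag{7.2}$$

Consider the dyadic intervals $[a2^r,(a+1)2^r]\subseteq[0,N]$, with integers $a,r\ge0$. They have $Q=1+\lfloor\log_2N\rfloor$ different lengths. The sequence $\Psi_k$ is increasing, and $\Psi_N-\Psi_0\le V$ as in (6.3). The right sides of (7.2) therefore sum to at most $2V+n+N=O(V)$ over the intervals of one length, and to $O(VQ)$ over all of them.

Suppose $\bar w_j$ is reset at iterate $k$, and was last set at iterate $i$. Then $j\in J^k$ and $|\ln(w_j^i/w_j^k)|>\ln1.01$. Split $[i,k]$ into at most $2Q$ dyadic intervals. We have $\phi(\exp a)\ge\min\{a^2,1\}/3$ for all real $a$. By the Cauchy–Schwarz inequality, index $j$ thus contributes at least $(\ln1.01)^2/(6Q)$ to the left sides of (7.2) for these intervals. Different resets of the same index use different intervals. Hence there are $O(VQ^2)$ resets. □

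*Proof of theorem 4.2*

(i) If no iteration has been terminal, then lemma 7.1(ii), (4.2) and (H) give
$$(w^0)^Tx^k\le(w^k)^Tx^k+(w^0)^Tx^*+2V\le2.005n+2V\le2.3V.$$
A terminal iteration increases each component by a factor of at most $1.056$, so the bound $3V$ holds in all cases.

(ii) Maintain a set $K$ of rows forming a basis of the row space of $A_J$, together with the inverse of $H=A_{KJ}\bar W^{-2}A_{KJ}^T$. Initialization costs $O(m^2n)$. Given $H^{-1}$, steps 1–3 cost $O(mn)$. This includes the range test, which checks the equation for $g$ on all rows. By theorem 4.1 there are $O(V)$ iterations.

A reset changes $H$ by rank one and costs $O(m^2)$ by the Sherman–Morrison formula. The same formula removes a column $a=A_{Kj}/\bar w_j$ when $a^TH^{-1}a<1$. Otherwise $a^TH^{-1}a=1$, and $H^{-1}a$ spans the left null space of the remaining columns. In that case, first delete from $K$ a row in which $H^{-1}a$ is nonzero. The inverse of the resulting principal submatrix of $H$ is a Schur complement in $H^{-1}$, and the Sherman–Morrison formula then applies. Each of the at most $n$ removals thus costs $O(m^2)$. Lemma 7.2 completes the count. □

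## 8. Discussion

### 8.1. COMPARISON WITH METHODS THAT FOLLOW THE CENTRAL PATH

Allamigeon et al. [1] construct standard-form programs with $n=5r-1$ variables and a parameter $t$, and prove the following. Fix a wide neighborhood $\{x_js_j\ge(1-\theta)x^Ts/n\text{ for all }j\}$ of the central path, with $0<\theta<1$, and let $t$ be sufficiently large. Then every polygonal curve in this neighborhood along which $x^Ts/n$ falls from $t^2$ to 1 has at least $2^{r-1}$ segments.

These programs minimize $x_1$. Their only inhomogeneous equations are $x_1+u_1=t^2$ and $x_2+u_2=t$, and the slacks $u_1,u_2$ occur nowhere else. The point $x^*$ with $u_1=t^2$, $u_2=t$ and all other components zero is therefore optimal.

Start on the central path with $\hat\theta=t^2$. From $\hat s^Tx^*\le\hat x^T\hat s$ we get $x^*\le n\hat x$. Feasibility gives $\hat x_j\le x_j^*$ on the support of $x^*$. Hence $\rho_3(\infty)\le n$, and theorem 5.5 reaches an optimum in $O(n\ln n)$ iterations. From the same point, a method that reduces the gap along segments in the wide neighborhood needs exponentially many.

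### 8.2. LIMITATIONS

The gain over (1.2) is greater than a constant factor only when $\ell$ is small compared with $\ln\Gamma$. If every optimal solution has a nonzero component below $\hat x_j/\Gamma$, then theorems 5.3 and 5.4 give just the order of (1.2). Our bounds contain the term $\ln n$, which is absent from (1.1), and the constants have not been optimized. For $m\ll n$ and moderate $\Gamma$, the bound of [13] can be smaller.

Theorems 5.4 and 5.5 produce no dual certificate, because the dual constraints of removed variables are no longer enforced. Theorem 5.3 does produce one, at the price of depending on $\sigma_3(\Gamma)$. We make no claim about the bit lengths of the iterates or about detecting infeasibility.
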